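# SOUND LEARNABILITY FROM PROTOTYPES

Claude

*Autonomous unpublished manuscript*

## Abstract

Frandsen proved that a concept given by $N$ unit clauses can be learned from random examples and an inclusion oracle, without false positives, in time polynomial in $N$. Most of these clauses may concern atypical objects. We ask what it costs to do only as well as the best $d$ unit clauses that are true of the concept. False positives remain forbidden and, as in Frandsen's algorithm, the oracle is asked about unit clauses.

We determine the cost up to a constant factor in the exponent. Let the examples have size at most $l$, and put $n=\min(l,\log N)$. Fix the error tolerance at a constant no larger than $1/8$, and let $d$ lie between a sufficiently large constant and $2^{n^{0.9}}$. Then time $2^{O(\sqrt{n\log d})}l^{O(1)}$ suffices for a learner that is given these parameters, and $2^{\Omega(\sqrt{n\log d})}$ oracle calls are necessary. The lower bound is unconditional. The upper bound in terms of $l$ holds for arbitrary concepts. It rests on an analogue, for refinement of partitions, of a theorem of Hunter, Milojević, Sudakov and Tomon on disjoint sets.

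## 1. Introduction

Wharton [16] observed that approximate identification lets a simple language stand in for a complicated one. Valiant [15] required the approximation to be found quickly. Frandsen [6] carried Valiant's ideas over to predicate logic and proved that finite sets of unit clauses are learnable. His algorithm forms least general generalisations of examples and has an oracle confirm each of them. It is therefore *sound*: it never accepts an object outside the concept. Arimura, Ishizaka and Shinohara [2] later learned the same class exactly, with equivalence and membership queries.

Both algorithms pay for every clause of the concept. Yet Frandsen's starting point is that concepts are organised around a few prototypes. Suppose that $d$ clauses explain the typical objects, while the full concept needs $N\gg d$ clauses or has no finite axiomatisation by unit clauses. Can a sound learner pay for the $d$ clauses only?

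It cannot, but it can pay much less than $N$. For fixed accuracy our results are the following.

1. Time $2^{O(\sqrt{\log N\log d}+\log d)}l^{O(1)}$ suffices for $d\ge2$ (Theorem 2). The dependence on $N$ is $N^{o(1)}$ whenever $d=N^{o(1)}$. Frandsen's algorithm can need $N^{\Omega(1)}$ examples even when $d=1$.
2. For an arbitrary concept, time $2^{O(\sqrt{l\log d})}$ suffices when $2\le d\le 2^{l^{0.9}}$ (Theorem 3).
3. In the range stated in the abstract, both exponents are optimal for sound learners with a unit clause oracle (Theorems 4 and 5). For $d\ge n^4$ this holds even if the $d$ clauses explain *every* instance of the concept that can occur as an example.

The closest learning model is the reliable learning of Kalai, Kanade and Mansour [10] and Kanade and Thaler [11]. It competes with the best sound formula, but tolerates some false positives. Hanneke et al. [7] study learning from membership queries with no false positives at all. Table 1 gives an overview.

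**TABLE 1** (fixed accuracy)

| | Frandsen | Reliable learning | This paper |
|---|---|---|---|
| Objects | atoms | Boolean vectors | atoms |
| Concept | $N$ unit clauses | arbitrary | $N$ unit clauses, or arbitrary |
| Compared with | the whole concept | best sound small DNF | best $d$ true clauses |
| False positives | none | few | none |
| Cost | polynomial in $N$, $l$ | $2^{\tilde O(\sqrt l)}$ | $2^{\Theta(\sqrt{n\log d})}$, up to $l^{O(1)}$ |

Several ingredients are borrowed. The covering algorithm behind Theorem 2 is in the style of Muggleton and Feng [12]. Its analysis uses the counting argument of Hunter, Milojević, Sudakov and Tomon [9], which goes back to Alon and Frankl [1]. The distribution in our lower bound is of the kind used for set disjointness by Babai, Frankl and Simon [3]. Square root exponents also occur in the proper learning of DNF [8].

The main new difficulty comes from repeated variables. An atom of size $l$ can have $2^{\Theta(l\log l)}$ generalisations, so counting gives only the exponent $\sqrt{l\log l\log d}$. Section 4 removes the extra logarithm by a different argument.

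## 2. Learnability from prototypes

We first fix the model, and then reduce learning to the task of finding one useful clause. Logarithms are to base 2 unless a base is shown.

**Atoms.** The objects are ground atomic formulae, written over a fixed finite alphabet. The *size* of an atom is its number of letters. We assume infinitely many constants, including $0$ and $1$, a unary predicate symbol $p$ and a binary function symbol $f$.

We identify a unit clause with its atom $a$. We write $\mathrm{ext}(a)$ for the set of its ground instances, and say that $a$ *covers* them. For a set $H$ of atoms, $\mathrm{ext}(H)$ is the union of their extensions. Atoms $a,b$ with the same predicate symbol have a least general generalisation (lgg) $a\sqcap b$. It is computable in polynomial time, and it is an instance of every common generalisation of $a$ and $b$ [13, 14].

**Concepts and the oracle.** A *concept* is any set $K$ of ground atoms. An atom $a$ is *true* if $\mathrm{ext}(a)\subseteq K$. The oracle tells whether a given atom is true. A query about a finite set of unit clauses is counted as one call per clause.

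Frandsen's general model also admits arbitrary programs as queries, but his algorithm for unit clauses does not use them. We exclude them, since such queries let the oracle do the learner's computing (compare [5]).

**Contexts.** A *context* is a distribution $D$ on ground atoms of size at most $l$, where $l\ge2$. The learner may draw unlabelled examples from $D$.

**Learning.** Let $d\ge1$ and $h\ge2$ be integers. An algorithm *$(d,h)$-learns* $K$ if it always outputs a set $H$ of true atoms, and if for every set $A$ of at most $d$ true atoms,

$$D(\mathrm{ext}(A)\setminus\mathrm{ext}(H))\le 1/h$$

with probability at least $1-1/h$. Its error $D(K\setminus \mathrm{ext}(H))$ is then at most $\mathrm{opt}_d+1/h$, where

$$\mathrm{opt}_d=\min_A D(K\setminus\mathrm{ext}(A)).$$

We think of the members of a best $A$ as the prototypes of $K$. The learner is given $d$, $h$ and $l$. Throughout we write

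$$\beta=\frac1{2dh},\qquad L=\log(2dh).$$

Frandsen allows contexts of unbounded support, but his example routine can cut off a tail of mass $1/(2h)$. Our algorithms apply to such contexts when run with $2h$ in place of $h$ and with $l$ equal to the cut-off.

The learning algorithm is as follows. Lists may contain repetitions, and members are counted with multiplicity.

**Algorithm C:**

```
begin
   W := a list of m examples;  H := ∅
   repeat T times
      if W is nonempty and trial(W) returns an atom a then
         H := H ∪ {a};  remove from W the members covered by a
   output H
end
```

**Theorem 1:** Let $Q\ge1$, and suppose that the randomised function "trial" has these properties.

i) It returns either nothing or a true atom that generalises some member of $W$.

ii) If some true atom covers at least $\beta|W|$ members of $W$, then with probability at least $1/Q$ it returns an atom covering at least $|W|/Q$ members.

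Then Algorithm C $(d,h)$-learns the concept, with $T=\lceil 2hQ^2/\beta\rceil$ and $m=O(hTl\log l)$.

**Proof:** Fix $A$. Call a trial *needed* if, when it starts, some atom of $A$ covers at least $\beta m$ members of $W$. By ii), a needed trial removes at least $\beta m/Q^2$ members in conditional expectation. The expected number of needed trials is therefore at most $Q^2/\beta$. So all $T$ trials are needed with probability at most $1/(2h)$. Otherwise, since $W$ only shrinks, at most $d\beta m=m/(2h)$ examples lie in $\mathrm{ext}(A)\setminus\mathrm{ext}(H)$ at the end.

We finish by Occam's razor [4]. There are $2^{O(l)}$ ground atoms of size at most $l$. Each has at most $(l+2)^l$ generalisations up to renaming. Hence there are $2^{O(Tl\log l)}$ possible outputs.

Fix one of them with $D(\mathrm{ext}(A)\setminus\mathrm{ext}(H))>1/h$. By Chernoff's bound, the probability that at most $m/(2h)$ examples fall in this set is at most $e^{-m/(8h)}$. For a suitable $m=O(hTl\log l)$, these probabilities sum to at most $1/(2h)$. q.e.d.

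It remains to design trials with small $Q$.

## 3. Concepts with a bounded number of clauses

**Theorem 2:** Given $N$, every concept defined by at most $N$ unit clauses can be $(d,h)$-learned in time

$$2^{O(\sqrt{L\log 2N}+L)}\,l^{O(1)}.$$

**Proof:** Let $K=\mathrm{ext}(i)$ with $|i|\le N$. Every true atom is an instance of a member of $i$. To see this, replace its variables by distinct constants that occur neither in it nor in $i$.

Put $k=\lceil\sqrt{\log(2N)/L}\,\rceil$ and use the following trial.

```
function trial(W)
begin
   draw k members of W independently and uniformly
   if their lgg does not exist or is not true then return nothing
   a := their lgg
   for r ∈ W do
      if a ⊓ r exists and is true then a := a ⊓ r
   return a
end
```

Property i) is clear. For ii), suppose that a true atom $b$ covers at least $\beta|W|$ members. Put $\gamma=\beta(2N)^{-1/k}$, and call a clause of $i$ *light* if it covers fewer than $\gamma|W|$ members. With probability at least

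$$\beta^k-N\gamma^k=\beta^k/2,$$

the atom $b$ covers all $k$ chosen members and no light clause covers all of them.

In this event the trial returns an atom, which is an instance of some $c\in i$. The clause $c$ covers the chosen members, so it is not light. Throughout the loop, $a$ was an instance of $c$. Hence every $r\in W$ covered by $c$ was accepted when its turn came, and the returned atom covers at least $\gamma|W|$ members.

Both $\log(2/\beta^k)$ and $\log(1/\gamma)$ are at most $1+L+\sqrt{L\log 2N}$. Theorem 1 now applies. q.e.d.

## 4. Arbitrary concepts

For an arbitrary concept we shall use the oracle only to check a guess. The guess is made in a table that records which parts of the examples are equal.

A *table* is a nonempty list $W$ of rows, each of which assigns a value to every column. An *equation* $u=v$ relates two different columns. A row *satisfies* a set $E$ of equations if it takes equal values on the two sides of each. We want to guess a large sublist of rows that all satisfy an unknown set $E$. We do so by repeatedly reducing the number of columns.

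**Lemma 1:** Let $w\ge10$ be an integer and let $2\le s\le w^{20}$. There is a randomised procedure, running in time polynomial in $w$ and the size of its input, with the following property.

Let the table $W$ have at most $s$ columns, and let a fraction at least $\alpha$ of its rows satisfy $E$. Then, with probability at least $\alpha^{880w}2^{-s/w-2}$, the procedure outputs a sublist $W'$ and a set of at most $0.7s$ columns such that

a) $|W'|\ge\alpha2^{-s/w-3}|W|$;

b) a fraction at least $\alpha/4$ of the rows of $W'$ satisfy $E$;

c) on $W'$, the set $E$ is equivalent to a set of equations among the output columns.

The procedure does not know $E$.

**Proof:** Put $k=880w$. The procedure has four steps.

1. Choose $j$ uniformly from $\{0,\dots,k-1\}$, and draw $j$ rows independently and uniformly. Partition the columns into *blocks*: two columns share a block if every drawn row agrees on them. Call this partition $\sigma$.
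2. Discard the blocks of size one. List the remaining columns block by block, according to a fixed rule. Cut this list into *intervals* of $w$ consecutive columns, the last possibly shorter. There are $g\le s/w+1$ intervals. A row *breaks* an interval if it differs on two columns of that interval that belong to the same block.
3. Choose a set $I$ of intervals uniformly among all $2^g$ sets. Give up if $|I|>s/(10w)$. Let $W'$ consist of the rows whose set of broken intervals is exactly $I$, and give up if there are none.
4. Keep all columns of the intervals in $I$. In each other interval, keep one column from each block that meets it.

*The number of columns.* The intervals in $I$ contain at most $s/10$ columns. At most $s/2$ blocks survive step 2, and at most $s/w$ cuts are made. So at most $s/10+s/2+s/w\le0.7s$ columns are kept.

*Property c).* Let $P$ be the list of rows satisfying $E$, and suppose that all drawn rows belong to $P$. Then both sides of any equation of $E$ lie in one block. Hence $E$ mentions no column discarded in step 2. A column discarded in step 4 agrees with a kept column on every row of $W'$. Rewriting $E$ accordingly gives c).

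*Few intervals are broken.* Let $b(\sigma,x)$ be the number of intervals broken by a row $x$. Let $\sigma\wedge x$ be the partition obtained by splitting each block according to the values of $x$. Define

$$\Phi(\sigma)=\sum_{B\in\sigma}\bigl(2(|B|-1)+|B|\log_w|B|\bigr).$$

Then $0\le\Phi\le22s$, because $s\le w^{20}$. We claim that

$$b(\sigma,x)\le\Phi(\sigma)-\Phi(\sigma\wedge x).\tag{1}$$

Suppose that $x$ splits a block $B$ into at least two parts $B_1,B_2,\dots$, where $B_1$ is a largest part. Put $e=|B|-|B_1|$. Every interval broken on account of $B$ contains a column of $B\setminus B_1$. Moreover, $B$ meets at most $|B|/w+2$ intervals. So $B$ accounts for at most $2+\min(e,|B|/w)$ broken intervals.

Splitting $B$ lowers the first term of $\Phi$ by at least 2. It lowers the second term by

$$\Delta=\sum_i|B_i|\log_w\frac{|B|}{|B_i|}.$$

If every part other than $B_1$ has size at most $|B|/w$, then $\Delta\ge e$. Otherwise some part has size $y|B|$ with $1/w<y\le1/2$. The function $y\log_w(1/y)$ is concave, and it is at least $1/w$ at both $y=1/w$ and $y=1/2$. So in this case $\Delta\ge|B|/w$. Summing over the split blocks proves (1).

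Now let $x_1,\dots,x_k$ be independent uniform rows of $P$, and let $\sigma_j$ be the partition defined by the first $j$ of them. By (1),

$$\sum_{j=0}^{k-1}b(\sigma_j,x_{j+1})\le22s.$$

For uniform $j$, the expected value of $b(\sigma_j,x_{j+1})$ is thus at most $s/(40w)$. Markov's inequality shows that, with probability at least $1/2$, the average of $b(\sigma_j,x)$ over $x\in P$ is at most $s/(20w)$. In that case

(∗) at least half of the rows of $P$ break at most $s/(10w)$ intervals.

The procedure draws from $W$ rather than from $P$. It draws only rows of $P$ and obtains (∗) with probability at least $\alpha^k/2$.

*Properties a) and b).* Assume (∗). The sets $I$ allowed in step 3 define disjoint sublists $W_I$, which together contain at least $\alpha|W|/2$ rows of $P$. Some allowed $I$ therefore satisfies

$$|P\cap W_I|\ge\frac\alpha4\bigl(|W_I|+2^{-g}|W|\bigr),$$

since the right-hand sides sum to at most $\alpha|W|/2$. This $I$ gives a) and b), and it is chosen with probability $2^{-g}$. q.e.d.

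**Lemma 2:** Let $n\ge2$ and $\lambda\ge1$. There are a number

$$Q=2^{O(\sqrt{n\lambda}+n^{1/20}\lambda)}$$

and a randomised polynomial time procedure with the following property. Let $W$ be a table with at most $n$ columns, and let $E$ be satisfied by a fraction at least $2^{-\lambda}$ of its rows. Then, with probability at least $1/Q$, the procedure outputs at least $|W|/Q$ rows, all of which satisfy $E$.

**Proof:** For $j=0,1,\dots$ put

$$s_j=0.7^jn,\qquad \alpha_j=2^{-\lambda-2j},\qquad w_j=10+\bigl\lceil\sqrt{s_j/\lambda}+s_j^{1/20}\bigr\rceil.$$

As long as $s_j\ge2$, apply Lemma 1 with these parameters to the current table. If every round succeeds, at most one column is left. By c), the set $E$ is then equivalent on the remaining rows to the empty set of equations. So all these rows satisfy $E$.

In round $j$, the conditional success probability and the fraction of rows retained are both at least $2^{-c_j}$, where

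$$c_j=880w_j(\lambda+2j)+s_j/w_j+3=O\bigl((1+j)(\sqrt{s_j\lambda}+s_j^{1/20}\lambda)\bigr).$$

Since $s_j$ decreases geometrically, $\sum_jc_j=O(\sqrt{n\lambda}+n^{1/20}\lambda)$. q.e.d.

We may now return to predicate logic.

**Theorem 3:** Every concept can be $(d,h)$-learned in time

$$2^{O(\sqrt{lL}+l^{1/20}L)}.$$

For $L\le l^{0.9}$ this is $2^{O(\sqrt{lL})}$.

**Proof:** The trial draws a member $r_0$ of $W$. Regard atoms as trees. Form a table with one row for each $r\in W$ and the following columns, at most $2l+1$ in all:

- a column "one", whose value is always 1;
- for each position $\pi$ of $r_0$, a column $\mathrm{sym}_\pi$, whose value is 1 if $r$ has the same symbol as $r_0$ at $\pi$, and 0 otherwise;
- for each position $\pi$ of $r_0$, a column $\mathrm{sub}_\pi$, whose value is the subtree of $r$ at $\pi$, or a special mark if $r$ has no such position.

The trial applies Lemma 2 with $\lambda=L$ and forms the lgg of the resulting members. It returns this lgg if it exists and the oracle confirms it. Property i) of Theorem 1 holds.

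For ii), suppose that a true atom $a$ covers at least $\beta|W|$ members. With probability at least $\beta$ it covers $r_0$, and then every position of $a$ is a position of $r_0$. Let $E$ consist of

- the equations $\mathrm{sym}_\pi=\text{one}$, for the positions $\pi$ at which $a$ has a predicate, function or constant symbol;
- the equations $\mathrm{sub}_\pi=\mathrm{sub}_{\pi'}$, for distinct positions at which $a$ has the same variable.

Symbols have fixed arities, so the first group of equations ensures that $r$ has all the positions of $a$. The second group ensures that the matching substitution is well defined. Thus the row of $r$ satisfies $E$ exactly when $a$ covers $r$.

By Lemma 2, with probability at least $1/Q$ we obtain at least $|W|/Q$ members covered by $a$. Their lgg is an instance of $a$ and hence is true. Theorem 1 applies with $Q/\beta$ in place of $Q$. q.e.d.

Lemma 2 also has a purely combinatorial consequence. Hunter et al. [9, Theorem 1.10] proved that two families of subsets of an $n$-element set, with a fraction $\delta\le1/2$ of disjoint pairs, have cross-disjoint subfamilies of relative size $2^{-O(\sqrt{n\log(1/\delta)})}$. The same bound holds for partitions, although there are $2^{\Theta(n\log n)}$ of them.

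**Corollary:** Let $\mathcal A,\mathcal B$ be families of partitions of an $n$-element set, and let $2^{-n^{0.9}}\le\delta\le1/2$. Suppose that $A$ refines $B$ for a fraction at least $\delta$ of the pairs in $\mathcal A\times\mathcal B$. Then there are subfamilies $\mathcal A',\mathcal B'$, each of relative size $2^{-O(\sqrt{n\log(1/\delta)})}$, such that every member of $\mathcal A'$ refines every member of $\mathcal B'$.

**Proof:** Regard each $B$ as a row and each $A$ as a set of equations. A fraction at least $\delta/2$ of the $A$'s each refine a fraction at least $\delta/2$ of the $B$'s. Apply Lemma 2 with $\lambda=\log(2/\delta)$. By averaging, some output $\mathcal B'$ is successful for a fraction at least $1/Q$ of these $A$'s. q.e.d.

## 5. The limit of sound learnability

We now hide $d$ prototypes behind a large number of true clauses, each of which explains very little. The learner is allowed more freedom than in Section 2. It knows the context, has unlimited time, may represent its hypothesis in any way, and need only be sound when it succeeds.

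Write $\langle t_1,\dots,t_n\rangle$ for the atom $p(f(t_1,f(t_2,\dots f(t_{n-1},t_n)\dots)))$. Its *support* is the set of $v$ for which $t_v$ is not the constant 0. For $X\subseteq\{1,\dots,n\}$, let $r_X$ have the constant 1 at the places in $X$ and 0 elsewhere. Let $a_X$ have distinct variables at the places in $X$ and 0 elsewhere.

Consider a concept defined by the clauses $a_F$ with $F\in\mathcal F$. An atom is true exactly when it has the form $\langle t_1,\dots,t_n\rangle$ and its support is contained in a member of $\mathcal F$. Sufficiency is clear. Necessity follows by substituting 1 for all variables.

**Theorem 4:** There is a constant $d_0$ such that the following holds for all integers $d\ge d_0$ and $n\ge64\log d$. There are a context $D$ on atoms of size $O(n)$ and a class of concepts such that

i) each concept is defined by at most $2^n$ unit clauses;

ii) each concept has $\mathrm{opt}_d\le1/d$, and $\mathrm{opt}_d=0$ if $d\ge n^4$;

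iii) any learner that, for every concept $K$ in the class, with probability at least $3/4$ describes a set $S\subseteq K$ with $D(K\setminus S)\le1/4$, makes at least
$$2^{\frac13\sqrt{n\log d}-3}$$
oracle calls in the worst case.

**Proof:** Put

$$t=\bigl\lfloor\tfrac12\sqrt{n\log d}\bigr\rfloor,\qquad q=d^{-1/(2t)}.$$

Then $3\log d\le t\le n/16$ and $q^t=d^{-1/2}$. Let $D$ be uniform on the atoms $r_X$ with $|X|=t$.

We choose a concept at random. Let $Z$ be a uniform $t$-element set. Independently, let $G_1,\dots,G_d$ be independent random sets, each containing every element independently with probability $q$. The family $\mathcal F$ consists of

- the sets $G_j$ that do not contain $Z$, which will be the prototypes;
- all sets of size at most $n/2$ that do not contain $Z$.

Property i) holds. Among the possible examples, $r_Z$ is the only one outside the concept.

*The prototypes explain the context.* Fix $t$-element sets $X\ne Z$. The probability that $G_j$ contains $X$ but not $Z$ is

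$$d^{-1/2}\bigl(1-q^{|Z\setminus X|}\bigr).\tag{2}$$

If $|Z\setminus X|\ge t/2$ and $d\ge16$, this is at least $\frac12d^{-1/2}$. All prototypes then miss $r_X$ with probability at most $e^{-\sqrt d/2}$. For independent uniform $X$ and $Z$,

$$\Pr[\,|X\cap Z|\ge t/2\,]\le2^t(t/n)^{t/2}\le2^{-t}\le d^{-3}.$$

The expected mass missed by the prototypes is therefore at most $d^{-3}+e^{-\sqrt d/2}$. For large $d$ this is at most $1/(10d)$. So $\mathrm{opt}_d\le1/d$ with probability at least $0.9$.

Suppose now that $d\ge n^4$. We have $1-q\ge(1-q^t)/t\ge1/(2t)$, so (2) is at least $d^{-1/2}/(2t)$ for every $X\ne Z$. Each such $r_X$ is missed with probability at most $e^{-\sqrt d/(2t)}\le e^{-8n}$. A union bound gives $\mathrm{opt}_d=0$ with probability at least $0.9$.

Our class consists of the outcomes that satisfy ii). In either case they have total probability at least $0.9$.

*The oracle reveals almost nothing.* Define a *default oracle*, which accepts exactly the atoms $\langle t_1,\dots,t_n\rangle$ whose support has size at most $n/2$. Both oracles reject atoms not of this form. Fix a query of this form, with support $Y$.

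If $|Y|\le n/2$, the real oracle differs from the default oracle only if $Z\subseteq Y$. This has probability at most $2^{-t}$.

If $|Y|>n/2$, they differ only if $Y\subseteq G_j$ for some $j$. This has probability at most

$$d\,q^{n/2}=d\,2^{-n\log d/(4t)}\le d\,2^{-t}\le2^{-2t/3}.$$

Let the learner make at most $M$ calls on concepts in the class, and stop it on other oracles if it attempts more. Its run with the default oracle is independent of $Z,G_1,\dots,G_d$, because the examples are unlabelled and $D$ is fixed. With the same examples and coin tosses, the real run therefore equals the default run except with probability at most $M2^{-2t/3}$.

*The default run usually fails.* Success requires $r_Z\notin S$ and

$$D(S)\ge\frac34-\binom nt^{-1}\ge\frac23.$$

In the default run, $r_Z$ has distribution $D$ and is independent of $S$. So both requirements hold with probability at most $1/3$.

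The real run succeeds with probability at least $0.9\cdot\frac34>\frac23$. Hence $M2^{-2t/3}\ge1/3$, which gives iii). q.e.d.

Together the three bounds determine the cost.

**Theorem 5:** Fix $h\ge8$. There are positive constants $c,C,d_1$ with the following property. Put $n=\min(l,\log N)$ and let $d_1\le d\le2^{n^{0.9}}$. The least worst-case number of oracle calls needed to $(d,h)$-learn all concepts with at most $N$ unit clauses, in all contexts with size bound $l$, lies between

$$2^{c\sqrt{n\log d}}\qquad\text{and}\qquad 2^{C\sqrt{n\log d}}\,l^{C}.$$

The upper bound also bounds the running time.

**Proof:** For the upper bound, use Theorem 2 if $\log N\le l$ and Theorem 3 otherwise.

For the lower bound, apply Theorem 4 with $\lfloor c'n\rfloor$ in place of $n$. Here $c'\le1$ is a constant small enough for the examples to have size at most $l$. The condition $\lfloor c'n\rfloor\ge64\log d$ holds when $d_1$ is large, since $\log d\le n^{0.9}$. A $(d,h)$-learner has error at most $1/d+1/8\le1/4$ with probability at least $7/8$, so Theorem 4 applies to it. q.e.d.

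Soundness is essential to the lower bound. A learner that may err on both sides can label $O(h^2dl\log l)$ examples with the oracle and search exhaustively for the $d$ clauses that fit them best.

We close the section by showing that Theorem 2 could not have been obtained from a better analysis of Frandsen's algorithm. That algorithm merges each unexplained instance into an existing atom whenever some such merge is true. Only otherwise does it start a new atom.

**Example:** Let $n$ be a large multiple of 20, and use $2n$ places divided into two halves. The family $\mathcal F$ contains the whole second half. It also contains every $U\cup Y$, where $U$ is an $n/2$-element subset of the first half and $Y$ is a subset of the second half with $|Y|\le n/2$. Thus $N\le4^n$.

With probability $1/2$, an example is $r_U$ for a uniform such $U$. Otherwise it is $r_X$ for a uniform $n/20$-element subset $X$ of the second half. A single true clause covers every $r_X$, and Theorem 2 $(1,8)$-learns the concept in time $2^{O(\sqrt n)}$.

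Consider the first $2^{n/20}/4$ examples. With probability at least $1/3$, the sets $U$ among them are distinct, and every initial segment has at most ten times as many $X$'s as $U$'s. Indeed, repetitions have probability $o(1)$, and the first example is a $U$ with probability $1/2$. A walk from 10 with equally likely steps $+10$ and $-1$ then becomes negative with probability less than $2^{-10}$.

In this event each $r_U$ starts a new atom. Each unexplained $r_X$ is merged, because some atom has so far absorbed at most nine $X$'s. So every atom has a support of the form $U\cup Y$ and covers mass at most $2^{-n/20}$. After all these examples the hypothesis covers mass at most $1/4$, while the single best clause covers at least $1/2$.

## 6. Further work

The constants in our exponents are far apart, and we have not tried to optimise them. We also leave open the exact cost when $\log d$ is close to $l$, where the term $l^{1/20}L$ in Theorem 3 dominates.

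Lemma 1 uses the fact that a repeated variable imposes equations between pairs of places. It would be interesting to know which other constraints admit the same bound. Clauses with bodies are the natural next case.

Finally, Frandsen asked for a characterisation of all learnable classes in his general model, where any program may be submitted to the oracle. Theorem 5 concerns the oracle that his algorithm uses, and does not answer that question.
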